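\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\nnu}{\boldsymbol{\nu}}
\newcommand{\cchi}{\boldsymbol{\chi}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
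\newcommand{\X}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Bcap}{Cap}
\DeclareMathOperator{\supp}{supp}

\title{Optimal therapies in the thin-front limit of a brain tumor model with lactate, viscoelasticity, and damage,\\ and a capacity law for small tumors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We describe the global minimizers of the two-drug control problem of Cavalleri and Miranville when the width of the invasion front tends to zero. The initial tumor occupies a regular interior region $D$ and stays below the carrying capacity, the tumor targets are zero, and the upper bounds on the chemotherapy are relaxed in the limit. If the weight of the tumor burden diverges at a moderate rate, optimal therapies converge strongly, up to subsequences, to minimizers of a problem constrained by a Hamilton--Jacobi inequality. This problem is strictly convex in the chemotherapy, and the total dose rate of its solutions never increases. Our main result concerns three dimensions, penalizes only the tumor and the drugs, and allows fixed weights. If first the front width tends to zero and then $D$ shrinks to an interior point, the optimal cost is $(\frac12L^3+o(1))\,\CC(D)$, whatever the shape of $D$, and the optimal chemotherapy is asymptotically a rescaling of a profile determined by $D$ alone. Lactate, mechanics, and damage enter only through the number $L$. We prove that $\CC$ is comparable with the capacity of the Besov space $\dot B^{2/3}_{3,3}(\RR^3)$. The cost therefore scales like a length, and an arbitrarily thin spherical shell costs at least a fixed fraction of the solid ball.
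\end{abstract}

\section{Introduction}

Gliomas infiltrate the brain well beyond their visible margin, so a treatment plan must decide where, when, and at which dose to act on cells that cannot be detected. Optimal control of PDE models gives a precise form to this question (see, e.g., \cite{CGMRG24,GLS21}). Cavalleri and Miranville \cite{CM25} posed it for the model of \cite{CCMR25}, with a cytotoxic drug and a drug acting on lactate production as controls. They proved that an optimal therapy exists and satisfies a first-order condition. This leaves open what an optimal therapy looks like, what it costs, and whether it is unique. Structural results are known mostly for scalar equations (cf.\ \cite{Maz21,MN22,FMP26}) or for models without physical space (cf.\ \cite{PCLT18}). Here we address the three questions for the fully coupled system, in the limit where the invasion front is thin compared with the brain. This is the regime behind the eikonal models of glioma growth (see, e.g., \cite{Kon10}).

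\medskip
\noindent\textbf{The model.} We work in $Q\coloneqq\Omega\times(0,T)$, where $\Omega\subset\RR^n$, $n=2,3$, is a bounded domain of class $C^2$ with outer normal $\nnu$. The tumor density $\varphi$, the lactate $\sigma$, the displacement $\uu$, and the damage $z$ solve
\begin{subequations}\label{eq:state}
\begin{align}
&\kappa\partial_t\varphi-\kappa^2\Delta\varphi=(p(\sigma,z)-\chi_1)\varphi\Big(1-\frac{\varphi}{N}\Big)-\varphi g(\sigma,z),\label{eq:phi}\\
&\partial_t\sigma-\Delta\sigma+K(\varphi,\sigma,z)=\chi_2S(\varphi,z),\qquad K(\varphi,\sigma,z)\coloneqq\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+\sigma},\label{eq:sigma}\\
&-\diver\big[\A\varepsilon(\partial_t\uu)+\B(\varphi,z)\varepsilon(\uu)\big]=\boldsymbol f,\label{eq:u}\\
&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(\varphi,\varepsilon(\uu)),\label{eq:z}\\
&\partial_{\nnu}\varphi=\partial_{\nnu}z=0,\quad\partial_{\nnu}\sigma=\sigma_\Gamma-\sigma,\quad\uu=\mathbf 0\qquad\text{on }\partial\Omega\times(0,T),\\
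&(\varphi,\sigma,\uu,z)(0)=(\varphi_0,\sigma_0,\uu_0,z_0).
\end{align}
\end{subequations}
The controls are the chemotherapy $\chi_1$ and the factor $\chi_2$ by which the second drug multiplies lactate production. For $\kappa=1$ this is the system of \cite{CM25}. The parameter $\kappa\in(0,1]$ restores two physical constants: the cell motility is $\kappa$, and the growth and kill rates are of order $1/\kappa$. Fronts then have width of order $\kappa$ and speed of order one. The other equations are not rescaled. We call $D\coloneqq\{\varphi_0>0\}$ the \emph{tumor region}.

\medskip
\noindent\textbf{The cost functional.} For $\cchi=(\chi_1,\chi_2)$ and the corresponding state, we consider
\begin{equation}\label{eq:cost}
\begin{split}
J_\kappa(\cchi)\coloneqq{}&\frac{\alpha_1^\kappa}{2}\int_Q\varphi^2+\frac{\alpha_2}{2}\int_\Omega\varphi(T)^2+\alpha_3^\kappa\int_\Omega\varphi(T)+\GG(\varphi,\sigma,\uu,z)\\
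&+\frac12\int_Q\chi_1^2+\frac\mu2\int_Q(\chi_2-\chi_2^\circ)^2,
\end{split}
\end{equation}
where
\begin{equation*}
\begin{split}
\GG\coloneqq{}&\frac{\alpha_4}{2}\int_Q(\sigma-\sigma_Q)^2+\frac{\alpha_5}{2}\int_\Omega(\sigma(T)-\sigma_\Omega)^2+\frac{\alpha_6}{2}\int_Q\gamma(\varphi)|\varepsilon(\uu)|^2\\
&+\frac{\alpha_7}{2}\int_Q(z-z_Q)^2+\alpha_8\int_\Omega z(T).
\end{split}
\end{equation*}
With $\mu=1$ and $\chi_2^\circ=0$, this is the functional of \cite{CM25} with zero tumor targets and unit weight on the controls. The choice $\chi_2^\circ=1$ penalizes the departure from untreated lactate production. The admissible set is $\Uad^\kappa\coloneqq\Uad^{1,\kappa}\times\Uad^2$, with
\begin{align*}
\Uad^{1,\kappa}&\coloneqq\{\chi_1:\ 0\le\chi_1\le\overline\chi_1^{\,\kappa},\ \norm{\chi_1}_{L^2(0,T;H^1(\Omega))}\le C_{\rm ad}^\kappa\},\\
\Uad^2&\coloneqq\{\chi_2\in L^\infty(Q):\ \underline\chi_2\le\chi_2\le\overline\chi_2\}.
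\end{align*}
The constants $\overline\chi_1^{\,\kappa}$ and $C_{\rm ad}^\kappa$ tend to infinity, as slowly as one wishes, when $\kappa\to0$. The weights $\alpha_1^\kappa,\alpha_3^\kappa$ may be fixed or may grow within the limits of \ref{H:weights} below. We set $m_\kappa\coloneqq\min_{\Uad^\kappa}J_\kappa$.

\medskip
\noindent\textbf{Main results.} We always assume that $\max\varphi_0<N$, that $\overline D\subset\Omega$, and that $D$ is of class $C^1$.

Suppose first that $\alpha_1^\kappa\to\infty$. Then $m_\kappa$ converges, and optimal therapies converge strongly, up to subsequences, to minimizers of a problem in which \eqref{eq:phi} is replaced by a Hamilton--Jacobi inequality (Theorem~\ref{thm:limit}). The limit problem depends on $\varphi_0$ only through $D$. It has exactly one solution if $p-g$ is convex and nondecreasing in the lactate and the lactate targets vanish. In all cases, the limit chemotherapy starts from $\overline D$ and is afterwards only transported or withdrawn (Theorem~\ref{thm:structure}).

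Our main result, Theorem~\ref{thm:main}, does not require diverging weights. Let $n=3$ and $\GG=0$, let $\kappa\to0$, and then let $D$ shrink in an arbitrary way to a point of $\Omega$. Then
\begin{equation}\label{eq:law}
m_\kappa=\big(\tfrac12L^3+o(1)\big)\,\CC(D),
\end{equation}
and every optimal chemotherapy equals $L^2\chi_D(x,Lt)$ up to an error $o(\CC(D)^{1/2})$ in $L^2$. The number $L$ is given by a maximization over paths in the tumor-free brain. For a constant net growth rate $r\ge0$ and fixed weights, $L=rT$. The profile $\chi_D$ and the set function $\CC(D)$ do not depend on the model. In Theorem~\ref{thm:cap} we show that, up to absolute constants,
\begin{equation*}
\CC(D)\asymp\inf\Big\{\iint_{\RR^3\times\RR^3}\frac{|F(x)-F(y)|^3}{|x-y|^5}\dd x\dd y:\ F\in C_c(\RR^3),\ F\ge1\text{ on }D\Big\}.
\end{equation*}
In this regime, then, the cost is not governed by the number of tumor cells. A resection that leaves a thin rim of a small spherical tumor lowers the leading term by a bounded factor at most.

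\medskip
\noindent\textbf{Related work.} The logarithmic transformation we use goes back to Freidlin \cite{Fre85} and Evans and Souganidis \cite{ES89}. Their reaction rates are given and regular, whereas ours contains a control that is bounded only in $L^2$. Minimizing a norm of the right-hand side of a Hamilton--Jacobi inequality is one of the two dual formulations of first-order mean field games and planning problems (see \cite{LL07,Car15,OPS19}, and \cite{Gra14} for the slowing of a front). From that theory we borrow distributional inequalities, their regularization by convolution, and the link with the continuity equation. A different sharp-interface limit, leading to the control of moving sets, is studied in \cite{BCS22}.

The closest result to \eqref{eq:law} that we know comes from the weak noise theory of the KPZ equation. For the linear heat equation on the line with a Dirac initial datum, Lin and Tsai \cite{LT21,LT22} proved the physicists' prediction that the least quadratic cost of a potential lowering the solution at one point to $e^{-L}$ grows like $L^{5/2}$, and they identified the limit of the optimal potential. As in \cite{LT22}, we handle square-integrable potentials by averaging over families of paths. Orders of magnitude for related lower deviations on the lattice are studied in \cite{CGM10}. In $\RR^3$ a point has zero capacity, and the geometry of the initial set decides the cost. To our knowledge, neither \eqref{eq:law} nor Theorem~\ref{thm:cap} has appeared before, even for a single equation.

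\medskip
\noindent\textbf{Plan of the paper.} Section~\ref{sec:state} contains the hypotheses and a stability estimate that is uniform in $\kappa$. The limit problem is defined in Section~\ref{sec:limit}, derived in Section~\ref{sec:conv}, and analyzed in Section~\ref{sec:structure}. Section~\ref{sec:cap} studies $\CC$, and Section~\ref{sec:small} proves \eqref{eq:law}.

\section{The state system}\label{sec:state}

\subsection{Notation and preliminaries}

\textbf{Notation.} We write $H\coloneqq L^2(\Omega)$, $V\coloneqq H^1(\Omega)$, and $Q_t\coloneqq\Omega\times(0,t)$. The symbol $\norm{\cdot}$ without subscript is the $L^2$ norm in space and time. Functions on $Q$ are extended by zero when they are compared with functions on $\RR^n\times(0,\infty)$. Constants denoted by $C$ or $c$ may vary from line to line and never depend on $\kappa$.

\medskip
\noindent\textbf{Useful inequalities.} Let $y$ solve $\partial_ty-\Delta y+by=F$ with $b$ bounded, $y(0)=0$, and a homogeneous Neumann or Robin condition. Since $3>1+n/2$,
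\begin{equation}\label{eq:Linfty}
\norm{y}_{L^\infty(Q_t)}\le C\norm{F}_{L^3(Q_t)}.
\end{equation}
Solutions with a continuous initial datum and bounded source and boundary data are continuous on $\overline Q$. For both facts, see \cite[Chapters 5 and 7]{Tro10}.

For a Lipschitz function $w(x,t)$ we set
\begin{equation*}
\HH w\coloneqq|\nabla w|^2-\partial_tw.
\end{equation*}
The operator $\HH$ is convex, and $\HH(\theta w)\le\theta\HH w$ for $\theta\in[0,1]$. Let $\xi$ be an $H^1$ path such that $w$ is differentiable at $(\xi(t),t)$ for a.e.\ $t$. The chain rule and the Young inequality give, for $t_0<t_1$,
\begin{equation}\label{eq:path}
w(\xi(t_0),t_0)\le w(\xi(t_1),t_1)+\int_{t_0}^{t_1}\Big(\HH w(\xi(t),t)+\frac14|\xi'(t)|^2\Big)\dd t.
\end{equation}

\subsection{Hypotheses}

The following assumptions hold throughout. The first four are taken from \cite{CM25}.
\begin{enumerate}[label=(H\arabic*)]
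\item $N>0$, and $p,g,k_1,k_2,S\in C^2(\RR^2)$ are nonnegative, bounded, and Lipschitz. Moreover, $p\le p^*$ and $\inf k_2>0$.
\item $\A$ is a constant, symmetric, strictly positive definite tensor. The tensor $\B$ is $C^2$, bounded, Lipschitz, symmetric, and nonnegative, and $\boldsymbol f\in L^\infty(0,T;H)$.
\item $\beta\in C^2(0,1)$ is nondecreasing with $\beta(0^+)=-\infty$ and $\beta(1^-)=+\infty$. The function $\pi$ is Lipschitz, nonincreasing, and $C^2$ in $(0,1)$. We have $\iota\in L^\infty(Q)\cap H^1(0,T;H)$ and $\Psi\in W^{2,\infty}(\Omega\times\RR\times\RR^{n\times n})$.
\item $\sigma_Q,z_Q\in L^2(Q)$ and $\sigma_\Omega\in H$. The Carath\'eodory function $\gamma\ge0$ is $C^1$ in $\varphi$, and $\gamma$, $\partial_\varphi\gamma$ are bounded on $\Omega\times[0,N]$.
\item $\sigma_\Gamma\ge0$ is bounded, $0\le\sigma_0\in C(\overline\Omega)$, and $\uu_0\in H^2\cap H^1_0$. Moreover, $z_0\in H^2$, $\partial_{\nnu}z_0=0$, and $0<z_0<1$ on $\overline\Omega$.
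\item\label{H:phi0} $\varphi_0\in H^2$ and $0\le\varphi_0<N$ on $\overline\Omega$. The open set $D=\{\varphi_0>0\}$ is nonempty, of class $C^1$, not necessarily connected, and $\overline D\subset\Omega$.
\item $0\le\underline\chi_2\le\chi_2^\circ\le\overline\chi_2$ are bounded measurable functions, and $\overline\chi_1^{\,\kappa},C_{\rm ad}^\kappa\to\infty$ as $\kappa\to0$.
\item\label{H:weights} All weights are nonnegative and $\mu>0$. Only $\alpha_1^\kappa$ and $\alpha_3^\kappa$ may depend on $\kappa$, and
\begin{equation*}
\inf_\kappa\alpha_1^\kappa>0,\qquad\kappa\alpha_1^\kappa\to0,\qquad\kappa\log(1+\alpha_3^\kappa)\to\ell\in[0,\infty).
\end{equation*}
\end{enumerate}

\begin{remark}
Fixed weights with $\alpha_1>0$ satisfy \ref{H:weights} with $\ell=0$. A positive $\ell$ expresses the demand for a deep remission, with a final tumor mass of about $e^{-\ell/\kappa}$ or less.
\end{remark}

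\subsection{Previous results}

\begin{thm}[{\cite[Theorems 3.3, 3.5, 3.6]{CCMR25}, \cite[Theorems 2.6, 3.1]{CM25}}]\label{thm:wp}
Let $\varphi_0\in H^2$ satisfy $\partial_{\nnu}\varphi_0=0$ and $0\le\varphi_0\le N$. For every $\cchi\in\Uad^\kappa$, system \eqref{eq:state} has a unique weak solution, and
\begin{gather*}
\varphi,z\in H^1(0,T;H)\cap L^2(0,T;H^2),\qquad\sigma\in H^1(0,T;V')\cap L^2(0,T;V),\\
\uu\in W^{1,\infty}(0,T;H^2\cap H^1_0),\qquad0\le\varphi\le N,\qquad0\le\sigma\le M,\qquad0<z<1.
\end{gather*}
Here $M$ depends only on $T$ and on the bounds of $\sigma_0,\sigma_\Gamma,S,\overline\chi_2$. The functional $J_\kappa$ attains its minimum on $\Uad^\kappa$.
\end{thm}

These results are stated for $\kappa=\mu=1$ and $\chi_2^\circ=0$. For other fixed values, only the constants in the proofs change. We use no estimate whose constant depends on $\kappa$.

Taking $\varphi_0=0$ gives the \emph{tumor-free state} $(0,\sigma[\chi_2],\bar\uu,\bar z)$. It does not depend on $\kappa$ or $\chi_1$, and $(\bar\uu,\bar z)$ does not depend on $\chi_2$ either. The net growth rate in this environment is
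\begin{equation*}
r[\chi_2]\coloneqq(p-g)(\sigma[\chi_2],\bar z)\in C(\overline Q)\cap L^2(0,T;V).
\end{equation*}

\subsection{Stability of the tumor-free state}

\begin{lemma}\label{lem:stab}
There is a constant $C$, independent of $\kappa$, $\varphi_0$, and $\cchi\in\Uad^\kappa$, such that for all $t\in(0,T]$
\begin{equation*}
\norm{\sigma-\sigma[\chi_2]}_{L^\infty(Q_t)}+\norm{z-\bar z}_{L^\infty(Q_t)}+\norm{\varepsilon(\uu-\bar\uu)}_{L^2(Q_t)}\le C\norm{\varphi}_{L^2(Q_t)}^{4/9}.
\end{equation*}
The map $\chi_2\mapsto\sigma[\chi_2]$ is Lipschitz from $\Uad^2\subset L^2(Q)$ to $C([0,T];H)$, and it takes weakly convergent sequences to strongly convergent ones.
\end{lemma}

\begin{proof}
Put $e=\varepsilon(\uu-\bar\uu)$ and $\hat z=z-\bar z$. We test the differences of \eqref{eq:u} and of \eqref{eq:z} with $\uu-\bar\uu$ and $\hat z$. Since $\varepsilon(\bar\uu)\in L^\infty(0,T;L^6)$ and $\beta$ is monotone,
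\begin{equation*}
\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega(\A e:e+\hat z^2)+\norm{\nabla\hat z}_H^2\le C\big(\norm{e}_H^2+\norm{\hat z}_{L^3}^2+\norm{\varphi}_{L^3}^2\big).
\end{equation*}
We use $\norm{\hat z}_{L^3}^2\le\delta\norm{\nabla\hat z}_H^2+C_\delta\norm{\hat z}_H^2$, the Gronwall lemma, and $\varphi\le N$ to obtain
\begin{equation*}
\norm{e}_{L^2(Q_t)}\le C\norm{\varphi}_{L^3(Q_t)}\le C\norm{\varphi}_{L^2(Q_t)}^{2/3}.
\end{equation*}
The function $F=\Psi(\varphi,\varepsilon(\uu))-\Psi(0,\varepsilon(\bar\uu))$ satisfies $|F|\le C\min\{1,\varphi+|e|\}$, so $\norm{F}_{L^3(Q_t)}\le C\norm{\varphi}_{L^2(Q_t)}^{4/9}$. Put $\hat\sigma=\sigma-\sigma[\chi_2]$. The monotonicity of $\beta$, and of $K$ in $\sigma\ge0$, gives in the weak sense
\begin{equation*}
(\partial_t-\Delta)|\hat z|\le C|\hat z|+|F|,\qquad(\partial_t-\Delta)|\hat\sigma|\le C(\varphi+|\hat z|),
\end{equation*}
with homogeneous initial and boundary conditions. The estimate follows from the comparison principle and \eqref{eq:Linfty}.

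The Lipschitz continuity of $\chi_2\mapsto\sigma[\chi_2]$ is the basic energy estimate for a difference of two solutions. Such differences have zero initial and boundary data and bounded right-hand sides. They are therefore bounded in $H^1(0,T;H)\cap L^\infty(0,T;V)$, hence relatively compact in $C([0,T];H)$. If the controls converge weakly, we can pass to the limit in \eqref{eq:sigma}, and uniqueness identifies the limit.
\end{proof}

\section{The limit control problem}\label{sec:limit}

Formally, when the tumor is small, $w=\kappa\log\varphi$ solves $\HH w=\chi_1-r[\chi_2]$ as $\kappa\to0$. It starts from the value $0$ on $D$, and the cost asks for $w\le0$ and $w(T)\le-\ell$. Since $\chi_1$ is merely square integrable, we use a weak formulation.

\begin{defn}\label{def:F}
We denote by $\F_D$ the set of $h\in L^2(Q)$ for which there is $w\in L^\infty(Q)\cap L^2(0,T;V)$, $w\le0$, such that
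\begin{equation}\label{eq:weak}
I(\rho)\coloneqq\int_Q\big[w\,\partial_t\rho+(|\nabla w|^2-h)\rho\big]+\ell\int_\Omega\rho(T)\le0
\end{equation}
for all $0\le\rho\in C_c^\infty(\Omega\times[0,T])$ with $\supp\rho(\cdot,0)\subset D$. A \emph{barrier} for $D$ is a Lipschitz function $w\le0$ on $\overline Q$ with $w(\cdot,0)=0$ on $D$ and $w(\cdot,T)\le-\ell$.
\end{defn}

The set $\F_D$ is convex, and together with $h$ it contains every larger function of $L^2(Q)$. An integration by parts shows that $\HH w\in\F_D$ for every barrier $w$, for instance for $w=-\ell t/T$. The limit problem is to minimize
\begin{equation}\label{eq:J0}
J_0(\cchi)\coloneqq\GG(0,\sigma[\chi_2],\bar\uu,\bar z)+\frac12\norm{\chi_1}^2+\frac\mu2\norm{\chi_2-\chi_2^\circ}^2
\end{equation}
over the nonempty set
\begin{equation*}
\UU_0\coloneqq\{\cchi\in L^2(Q)\times\Uad^2:\ \chi_1\ge0,\ \chi_1-r[\chi_2]\in\F_D\}.
\end{equation*}
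The next lemma shows that nothing is lost by working with regular barriers.

\begin{lemma}\label{lem:approx}
For every $h\in\F_D$ and $\lambda>0$ there is a barrier $w\in C^2(\overline Q)$ with $\partial_{\nnu}w\ge0$ on $\partial\Omega\times[0,T]$ and $\norm{(\HH w-h)^+}\le\lambda$.
\end{lemma}

\begin{proof}
Let $w$ be as in Definition~\ref{def:F}, with $-\Lambda\le w\le0$. Take a smooth compactly supported vector field that points strictly into $\Omega$ on $\partial\Omega$ and strictly into $D$ on $\partial D$. Its flow $\Theta_s$ satisfies, for $s>0$,
\begin{equation}\label{eq:flow}
\Theta_s(\overline\Omega)\subset\Omega,\qquad\Theta_s(\overline D)\subset D,\qquad\operatorname{Lip}(\Theta_s)^2\le b\coloneqq e^{Cs}.
\end{equation}

\emph{Extension.} Fix $s$, and take $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\Theta_s(\overline D)$. Set
\begin{equation*}
(w,h)=\big(-\Lambda(1-\zeta),\,\Lambda^2|\nabla\zeta|^2\big)\quad\text{for }t<0,\qquad(w,h)=(-\ell,0)\quad\text{for }t>T.
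\end{equation*}
We claim that $\HH w\le h$ in the sense of distributions on $\Omega\times\RR$. For $0\le\rho\in C_c^\infty(\Omega\times\RR)$, this means that $I(\rho)\le\Lambda\int_\Omega(1-\zeta)\rho(0)$. Let $\theta$ be smooth and nondecreasing, with $\theta(0)=0$ and $\theta=1$ on $[1,\infty)$. The function $\rho_\tau=\rho\,[\zeta+(1-\zeta)\theta(t/\tau)]$ is admissible in \eqref{eq:weak}. As $\tau\to0$, the bound $w\ge-\Lambda$ gives
\begin{equation*}
0\ge I(\rho_\tau)\ge I(\rho)-\Lambda\int_\Omega(1-\zeta)\rho(0)+o(1),
\end{equation*}
which proves the claim.

\emph{Regularization.} Let $w^\eta,h^\eta$ be the space-time convolutions with a nonnegative mollifier of radius $\eta$. For small $\eta$, the Jensen inequality gives $\HH w^\eta\le h^\eta$ on $\Theta_s(\overline\Omega)\times\RR$. Define $\tilde w(x,t)=w^\eta(\Theta_s(x),bt-\eta)$. If $\eta$ is small, and in particular $bT-2\eta\ge T$, then $\tilde w$ is a smooth barrier. By \eqref{eq:flow},
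\begin{equation*}
\HH\tilde w(x,t)\le b\,h^\eta(\Theta_s(x),bt-\eta).
\end{equation*}
As $\eta\to0$, the right-hand side tends in $L^2(Q)$ to $b\,h(\Theta_s(x),bt)$. This function does not involve $\zeta$, and it tends to $h$ as $s\to0$. We fix $s$ and $\eta$ so that $\norm{(\HH\tilde w-h)^+}\le\lambda/2$.

\emph{Boundary condition.} Let $d$ be the distance to $\partial\Omega$, let $A=\max|\nabla\tilde w|$, and let $0\le\vartheta\in C_c^\infty([0,1))$ with $\vartheta(0)=1$. For small $\delta$, the function $\tilde w-Ad\,\vartheta(d/\delta)$ is a $C^2$ barrier with nonnegative normal derivative. The gradient of the correction is bounded uniformly in $\delta$ and vanishes outside a set of measure $O(\delta)$. So $\HH\tilde w$ changes by $O(\delta^{1/2})$ in $L^2(Q)$.
\end{proof}

\section{Convergence of the optimal therapies}\label{sec:conv}

We first show that, in the limit, every family of therapies with bounded cost satisfies a constraint of the type above. To a solution of \eqref{eq:state} we associate the uniformly bounded function
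\begin{equation}\label{eq:rkappa}
r_\kappa\coloneqq p(\sigma,z)\Big(1-\frac\varphi N\Big)-g(\sigma,z).
\end{equation}

\begin{prop}\label{prop:lower}
Let $\kappa\to0$ along a sequence, and let $\cchi^\kappa\in\Uad^\kappa$ satisfy $J_\kappa(\cchi^\kappa)\le C$. If $\chi_1^\kappa\rightharpoonup\chi_1$ and $r_\kappa\rightharpoonup\tilde r$ weakly in $L^2(Q)$, then $\chi_1-\tilde r\in\F_D$.
\end{prop}

\begin{proof}
Let $\Lambda=\ell+p^*T$ and $\psi=\varphi+e^{(p^*t-\Lambda)/\kappa}$. Because $\chi_1^\kappa\ge0$ and $r_\kappa\le p^*$, each of the two summands satisfies $\kappa\partial_ty-\kappa^2\Delta y\ge(r_\kappa-\chi_1^\kappa)y$. Hence $w_\kappa=\kappa\log\psi$ satisfies
\begin{equation}\label{eq:viscous}
\partial_tw_\kappa-\kappa\Delta w_\kappa\ge|\nabla w_\kappa|^2+r_\kappa-\chi_1^\kappa,\qquad\partial_{\nnu}w_\kappa=0,
\end{equation}
and $-\Lambda\le w_\kappa\le\kappa\log(N+1)$. Integrating \eqref{eq:viscous} over $Q$ bounds $\norm{\nabla w_\kappa}$. A subsequence thus converges weakly in $L^2(0,T;V)$ to some $w$ with $-\Lambda\le w\le0$. For $\rho$ as in Definition~\ref{def:F},
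\begin{equation}\label{eq:tested}
\int_Q\big[w_\kappa(\partial_t\rho+\kappa\Delta\rho)+(|\nabla w_\kappa|^2+r_\kappa-\chi_1^\kappa)\rho\big]\le\int_\Omega w_\kappa(T)\rho(T)-\int_\Omega w_\kappa(0)\rho(0).
\end{equation}
The last integral tends to zero, since $\varphi_0$ is bounded away from zero on $\supp\rho(\cdot,0)$. The cost bound gives $(1+\alpha_3^\kappa)\int_\Omega\varphi(T)\le C$, so $\int_\Omega\psi(T)\le e^{-\ell_\kappa/\kappa}$ for some numbers $\ell_\kappa\to\ell$. From $\log y\le y$ we get
\begin{equation*}
\int_\Omega(w_\kappa(T)+\ell_\kappa)\rho(T)\le\kappa e^{\ell_\kappa/\kappa}\int_\Omega\psi(T)\rho(T)\le C\kappa.
\end{equation*}
By weak lower semicontinuity, \eqref{eq:tested} yields \eqref{eq:weak} with $h=\chi_1-\tilde r$.
\end{proof}

For the converse, two difficulties arise. The drug loses its effect as $\varphi$ approaches $N$, and the tumor changes its own environment. We remove the first by passing to the variable $\varphi/(N-\varphi)$, and the second by Lemma~\ref{lem:stab}.

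\begin{prop}\label{prop:upper}
For every $\cchi\in\UU_0$ we have $\limsup_{\kappa\to0}m_\kappa\le J_0(\cchi)$.
\end{prop}

\begin{proof}
Write $r=r[\chi_2]$, fix $\lambda>0$, and take $w$ from Lemma~\ref{lem:approx} with $h=\chi_1-r$. The function
\begin{equation*}
\hat\chi_1=(\HH w+r+3\lambda)^+\in L^\infty(Q)\cap L^2(0,T;V)
\end{equation*}
belongs to $\Uad^{1,\kappa}$ for small $\kappa$, and $\norm{\hat\chi_1}\le\norm{\chi_1}+(1+3|Q|^{1/2})\lambda$. Consider the state driven by $(\hat\chi_1,\chi_2)$. By comparison, $N-\varphi\ge(N-\max\varphi_0)e^{-p^*t/\kappa}$. Thus $v=\varphi/(N-\varphi)$ is bounded. It is an increasing convex function of $\varphi$, and the chain rule gives
\begin{equation*}
\kappa\partial_tv-\kappa^2\Delta v\le(p-\hat\chi_1)v-\frac{N}{N-\varphi}\,gv\le(p-g-\hat\chi_1)v,\qquad\partial_{\nnu}v=0.
\end{equation*}
By Lemma~\ref{lem:stab}, there is $c_0>0$ such that $\norm{\varphi}_{L^2(Q_t)}\le c_0$ implies $|(p-g)(\sigma,z)-r|\le\lambda$ in $Q_t$. Let $t_\kappa$ be the largest $t\le T$ with $\norm{\varphi}_{L^2(Q_t)}\le c_0$. In $Q_{t_\kappa}$ we have
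\begin{equation*}
\kappa\partial_tv-\kappa^2\Delta v\le-(\HH w+2\lambda)v.
\end{equation*}
The function $\bar v=e^{(w-\lambda t)/\kappa}\max v(0)$ satisfies $\bar v(0)\ge v(0)$, $\partial_{\nnu}\bar v\ge0$, and, for small $\kappa$,
\begin{equation*}
\kappa\partial_t\bar v-\kappa^2\Delta\bar v=-(\HH w+\lambda+\kappa\Delta w)\bar v\ge-(\HH w+2\lambda)\bar v.
\end{equation*}
Therefore $\varphi\le N\bar v\le Ce^{-\lambda t/\kappa}$ in $Q_{t_\kappa}$, and $\norm{\varphi}_{L^2(Q_{t_\kappa})}^2\le C\kappa/\lambda$. For small $\kappa$ this is less than $c_0^2$, which forces $t_\kappa=T$. We then also have $\varphi(T)\le Ce^{-(\ell+\lambda T)/\kappa}$.

By \ref{H:weights}, the first three terms of \eqref{eq:cost} tend to zero. By Lemma~\ref{lem:stab}, $\GG$ tends to its tumor-free value. Hence $\limsup m_\kappa\le J_0(\hat\chi_1,\chi_2)$, and we let $\lambda\to0$.
\end{proof}

\begin{thm}\label{thm:limit}
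Assume in addition that $\alpha_1^\kappa\to\infty$. Then $J_0$ attains its minimum $m_0$ on $\UU_0$, and $m_\kappa\to m_0$. Every sequence of optimal controls $\cchi^\kappa$ with $\kappa\to0$ has a subsequence that converges strongly in $L^2(Q)^2$ to a minimizer of $J_0$ on $\UU_0$.
\end{thm}

\begin{proof}
Let $m_0=\inf_{\UU_0}J_0$. Proposition~\ref{prop:upper} gives $\limsup m_\kappa\le m_0<\infty$. Hence $\norm{\varphi}\to0$ and, along a subsequence, $\cchi^\kappa\rightharpoonup\cchi$ with $\chi_1\ge0$ and $\chi_2\in\Uad^2$. By Lemma~\ref{lem:stab}, $r_\kappa\to r[\chi_2]$ in $L^2(Q)$, and $\GG$ converges to $\GG(0,\sigma[\chi_2],\bar\uu,\bar z)$. Proposition~\ref{prop:lower} shows that $\cchi\in\UU_0$. Thus, along the subsequence,
\begin{equation*}
m_0\le J_0(\cchi)\le\liminf m_\kappa\le\limsup m_\kappa\le m_0.
\end{equation*}
Equality forces the convergence of $\norm{\chi_1^\kappa}$ to $\norm{\chi_1}$ and of $\norm{\chi_2^\kappa-\chi_2^\circ}$ to $\norm{\chi_2-\chi_2^\circ}$. The convergence of the controls is therefore strong.
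\end{proof}

\section{Uniqueness and structure of the limit therapy}\label{sec:structure}

\begin{thm}\label{thm:structure}
Let $\cchi^*$ minimize $J_0$ on $\UU_0$, and put $\sigma^*=\sigma[\chi_2^*]$.
\begin{enumerate}[label=(\roman*)]
\item The chemotherapy $\chi_1^*$ is the unique element of least norm of the convex set $r[\chi_2^*]+\F_D$.
\item Assume that $\sigma_Q=\sigma_\Omega=0$, and that $(p-g)(\cdot,z)$ is convex and nondecreasing on $[0,M]$ for each $z\in(0,1)$. Then $\UU_0$ is convex and $J_0$ is strictly convex. In particular, $\cchi^*$ is unique, and in Theorem~\ref{thm:limit} the whole family converges.
\item There is a vector field $\vv$ with $\int_Q\chi_1^*|\vv|^2<\infty$ such that
\begin{equation}\label{eq:transport}
\int_Q\chi_1^*(\partial_t\eta+\vv\cdot\nabla\eta)\ge0
\end{equation}
for all $0\le\eta\in C^1(\overline Q)$ with $\eta(\cdot,0)=0$ on $D$. In particular, $t\mapsto\int_\Omega\chi_1^*(x,t)\dd x$ agrees a.e.\ with a nonincreasing function.
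\item The control $\chi_2^*$ is the pointwise projection of $\chi_2^\circ-\mu^{-1}S(0,\bar z)q$ onto $[\underline\chi_2,\overline\chi_2]$, where
\begin{gather*}
-\partial_tq-\Delta q+\partial_\sigma K(0,\sigma^*,\bar z)q=\chi_1^*\,\partial_\sigma(p-g)(\sigma^*,\bar z)+\alpha_4(\sigma^*-\sigma_Q),\\
\partial_{\nnu}q=-q,\qquad q(T)=\alpha_5(\sigma^*(T)-\sigma_\Omega).
\end{gather*}
\end{enumerate}
\end{thm}

\begin{proof}
Write $r=r[\chi_2^*]$. If $\chi\in r+\F_D$, then $(\chi^+,\chi_2^*)\in\UU_0$, so $\norm{\chi_1^*}\le\norm{\chi^+}\le\norm{\chi}$. Strict convexity of the squared norm proves (i).

(ii) The Michaelis--Menten term $K$ is concave in $\sigma\ge0$. Hence $\theta\sigma[\chi_2]+(1-\theta)\sigma[\chi_2']$ is a supersolution of the tumor-free lactate equation with control $\theta\chi_2+(1-\theta)\chi_2'$. By comparison, $\chi_2\mapsto\sigma[\chi_2]$ is convex at every point of $\overline Q$. Under our assumptions, the same holds for $r[\chi_2]$ and $\sigma[\chi_2]^2$. The first fact makes $\UU_0$ convex, and the second makes $J_0$ strictly convex.

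(iii) By (i), $\int_Q\chi_1^*(r+h-\chi_1^*)\ge0$ for all $h\in\F_D$. For $\eta$ as in the statement and $s\ge0$, the function $-s\eta-\ell t/T$ is a barrier. Therefore
\begin{equation*}
s^2\int_Q\chi_1^*|\nabla\eta|^2+s\int_Q\chi_1^*\partial_t\eta+A\ge0,\qquad A\coloneqq\int_Q\chi_1^*\Big(r+\frac\ell T-\chi_1^*\Big)\ge0.
\end{equation*}
Optimizing in $s$ gives $\int_Q\chi_1^*\partial_t\eta+2\sqrt A\,(\int_Q\chi_1^*|\nabla\eta|^2)^{1/2}\ge0$. So for each $\eta$, inequality \eqref{eq:transport} holds with some $\vv$ in the closed ball of radius $2\sqrt A$ of $L^2(Q,\chi_1^*\dd x\dd t)^n$. This ball is convex and weakly compact, the functions $\eta$ form a convex set, and the integral is affine in each of $\eta$ and $\vv$. The minimax theorem \cite{Fan53} provides one $\vv$ that works for all $\eta$. The last assertion follows by taking $\eta=\eta(t)\in C_c^1(0,T)$.

(iv) Let $h=\chi_1^*-r$. Then $\chi_2^*$ minimizes $\chi_2\mapsto J_0((h+r[\chi_2])^+,\chi_2)$ on $\Uad^2$. The directional derivative $\dot\sigma$ of $\sigma[\cdot]$ at $\chi_2^*$ toward $\chi_2$ solves
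\begin{equation*}
\partial_t\dot\sigma-\Delta\dot\sigma+\partial_\sigma K(0,\sigma^*,\bar z)\dot\sigma=S(0,\bar z)(\chi_2-\chi_2^*)
\end{equation*}
with homogeneous data; the difference quotients converge uniformly by \eqref{eq:Linfty}. Testing with $q$, we find that the derivative of the cost is $\int_Q[S(0,\bar z)q+\mu(\chi_2^*-\chi_2^\circ)](\chi_2-\chi_2^*)$. It is nonnegative for all $\chi_2\in\Uad^2$, which is the projection formula.
\end{proof}

\begin{remark}
Inequality \eqref{eq:transport} is the weak form of $\partial_t\chi_1^*+\diver(\chi_1^*\vv)\le0$, with initial mass carried by $\overline D$ and no inflow through $\partial\Omega$. So the limit therapy has no delayed start and never resumes after an interruption, whatever the time dependence of the lactate and the damage.
\end{remark}

\section{The capacity of a tumor region}\label{sec:cap}

From now on, $n=3$.

\begin{defn}
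Let $E\subset\RR^3$ be bounded and let $a>0$. Consider the functions $\chi\in L^2(\RR^3\times(0,\infty))$ such that $\chi\ge\HH W$ a.e.\ for some compactly supported Lipschitz function $W$ on $\RR^3\times[0,\infty)$ with $W(\cdot,0)\ge a$ on $E$. We denote by $\X_a(E)$ the closure of this convex set, and by $\chi_E$ the element of least norm of $\X_1(E)$. We set $\CC(E)\coloneqq\norm{\chi_E}^2$.
\end{defn}

Equivalently, $\CC(E)$ is the infimum of $\norm{(\HH W)^+}^2$ over the functions $W$ above with $a=1$. The set function $\CC$ is finite, monotone, and invariant under rigid motions. The scaling $W(x/\delta,t/\delta^2)$ gives $\CC(\delta E)=\delta\,\CC(E)$. The scaling $aW(x,at)$ shows that the element of least norm of $\X_a(E)$ is
\begin{equation}\label{eq:scaling}
\chi_E^a(x,t)\coloneqq a^2\chi_E(x,at),\qquad\norm{\chi_E^a}^2=a^3\CC(E).
\end{equation}
By the projection theorem,
\begin{equation}\label{eq:proj}
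\norm{\chi-\chi_E^a}^2\le\norm{\chi}^2-a^3\CC(E)\qquad\text{for all }\chi\in\X_a(E).
\end{equation}
We compare $\CC$ with a classical Besov capacity (see \cite[Chapter 4]{AH96} for background):
\begin{gather*}
\Bcap(E)\coloneqq\inf\{[F]^3:\ F\in C_c(\RR^3),\ F\ge1\text{ on }E\},\\
[F]^3\coloneqq\iint_{\RR^3\times\RR^3}\frac{|F(x)-F(y)|^3}{|x-y|^5}\dd x\dd y.
\end{gather*}

\begin{thm}\label{thm:cap}
There are absolute constants $c,C>0$ such that $c\Bcap(E)\le\CC(E)\le C\Bcap(E)$ for every bounded set $E\subset\RR^3$.
\end{thm}

The upper bound is in line with classical trace theory for functions with $\partial_tW\in L^2$ and $\nabla W\in L^4$. In the lower bound we control neither of these norms, but only the positive part of $|\nabla W|^2-\partial_tW$. We reduce both bounds to the same discrete problem.

\begin{proof}
For $j\in\mathbb Z$, let $I_j=(2^j,2^{j+1})$. To a sequence of nonnegative $1$-Lipschitz functions $R_j$ on $\RR^3$ we associate
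\begin{equation*}
F_R\coloneqq\sum_j2^{-j}R_j^2,\qquad b_j\coloneqq2^{-3j/4}R_j,\qquad\mathcal E(R)\coloneqq\sum_j\int_{\RR^3}b_j^4\dd x.
\end{equation*}

\emph{Step 1: from $W$ to $(R_j)$.} Let $W$ be Lipschitz with compact support, and put $\chi=(\HH W)^+$. We construct $(R_j)$ such that
\begin{equation}\label{eq:step1}
F_R\in C_c(\RR^3),\qquad\mathcal E(R)\le C\norm{\chi}^2,\qquad W(\cdot,0)\le CF_R.
\end{equation}
Let $G_j(x)=\int_{I_j}\chi(x,t)\dd t$. Call a ball $B_s(y)$ \emph{$j$-heavy} if $\fint_{B_s(y)}G_j\ge2^{-j}s^2$, and define
\begin{equation*}
R_j(x)=\sup\{(s-|x-y|)^+:\ B_s(y)\text{ is $j$-heavy}\},\qquad\sup\emptyset=0.
\end{equation*}
A $j$-heavy ball meets $\supp G_j$ and has radius at most $2^j\norm{\chi}_{L^\infty}^{1/2}$, and there are none for large $j$. Hence the series $F_R$ converges uniformly and has compact support. If $\mathcal M$ is the uncentered Hardy--Littlewood maximal operator, then $R_j^2\le2^j\mathcal MG_j$. Consequently,
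\begin{equation*}
\int b_j^4\le2^{-j}\int(\mathcal MG_j)^2\le C2^{-j}\int G_j^2\le C\int_{I_j}\int\chi^2,
\end{equation*}
which gives the second claim in \eqref{eq:step1}.

For the third claim, fix $x$ and $\delta>0$, and set $a_j=\delta2^{-|j|}+\sup_i2^{-|i-j|}R_i(x)$. Then
\begin{equation*}
a_j>R_j(x),\qquad\tfrac12a_j\le a_{j+1}\le2a_j,\qquad\sum_j2^{-j}a_j^2\le C\big(\delta^2+F_R(x)\big),
\end{equation*}
where the last bound uses $\sum_j2^{i-j}4^{-|i-j|}\le C$. Let $a(t)$ be the piecewise affine function with $a(2^j)=a_j$. It satisfies $a(0^+)=0$, and on $I_j$ we have $a_j/2\le a\le2a_j$ and $|a'|\le2^{-j}a_j$. The ball $B_{2a_j}(x)$ is not $j$-heavy, because $2a_j>R_j(x)$. Therefore
\begin{equation*}
\int_{I_j}\fint_{B_{a(t)}(x)}\chi\le64\fint_{B_{2a_j}(x)}G_j\le256\cdot2^{-j}a_j^2.
\end{equation*}
By the theorems of Rademacher and Fubini, \eqref{eq:path} applies to $\xi(t)=x+a(t)y$ for a.e.\ $y\in B_1(0)$. We average over $y$ and recall that $W$ vanishes for large $t$. This gives
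\begin{equation*}
W(x,0)\le\sum_j\int_{I_j}\Big(\fint_{B_{a(t)}(x)}\chi+\frac14a'(t)^2\Big)\dd t\le C\big(\delta^2+F_R(x)\big),
\end{equation*}
and we let $\delta\to0$.

\emph{Step 2: $[F_R]^3\le C\mathcal E(R)$.} Put $e(x,s)=\sum_j2^{-j}R_j(x)\min\{R_j(x),s\}$. Since each $R_j$ is $1$-Lipschitz, $|F_R(x)-F_R(y)|\le2e(x,s)+2e(y,s)$ for $s=|x-y|$. In polar coordinates,
\begin{equation*}
[F_R]^3\le C\int_{\RR^3}\int_0^\infty e(x,s)^3\frac{\dd s}{s^3}\dd x.
\end{equation*}
We expand the cube and, in the factor with the largest index $k$, use $\min\{R_k,s\}\le s$. Since $\int_0^\infty\min\{R,s\}^2s^{-2}\dd s=2R$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\begin{split}
\int_0^\infty e(x,s)^3\frac{\dd s}{s^3}&\le C\sum_k\sum_{i,j\le k}2^{-i-j-k}(R_iR_j)^{3/2}R_k\\
&=C\sum_k\sum_{i,j\le k}2^{(i-k)/8}\,2^{(j-k)/8}(b_ib_j)^{3/2}b_k.
\end{split}
\end{equation*}
As $(b_ib_j)^{3/2}b_k\le b_i^4+b_j^4+b_k^4$, the last sum is at most $C\sum_jb_j^4$. Steps 1 and 2 prove that $\Bcap(E)\le C\,\CC(E)$.

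\emph{Step 3: from $F$ to $(R_j)$.} Let $F\in C_c(\RR^3)$ with $F\ge1$ on $E$. For a half-open dyadic cube $P$, let $s_P$ be its side, $x_P$ its center, and $\hat P$ its parent. Put $a_P=|\fint_PF-\fint_{\hat P}F|$. By the Jensen inequality,
\begin{equation}\label{eq:dyadic}
\sum_Pa_P^3s_P\le\sum_Ps_P^{-5}\int_P\int_{\hat P}|F(x)-F(y)|^3\dd y\dd x\le C[F]^3,
\end{equation}
because a pair $(x,y)$ occurs at most once at each scale, and only when $s_P\ge|x-y|/4$. Averages of $F$ over small cubes are uniformly close to $F$, and averages over large cubes are uniformly small. By telescoping, there is a finite family $\mathcal P$ of cubes with $a_P>0$ such that
\begin{equation}\label{eq:cover}
\sum_{P\in\mathcal P}a_P\mathbf 1_P\ge\frac12\qquad\text{on }\overline E.
\end{equation}
Let $\mathcal P_j$ consist of the $P\in\mathcal P$ with $2^j\le s_P^2/a_P<2^{j+1}$. Define $R_j(x)=\max_{P\in\mathcal P_j}(2s_P-|x-x_P|)^+$, and $R_j=0$ if $\mathcal P_j$ is empty. The cubes of $\mathcal P_j$ that contain $x$ have distinct sides, all at most $R_j(x)$. The sum of their coefficients $a_P$ is thus at most $\frac43\,2^{-j}R_j(x)^2$. So $F_R\ge3/8$ on $E$. Moreover,
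\begin{equation*}
\mathcal E(R)\le C\sum_j\sum_{P\in\mathcal P_j}2^{-3j}s_P^7\le C\sum_Pa_P^3s_P\le C[F]^3.
\end{equation*}

\emph{Step 4: from $(R_j)$ to $W$.} With the finite sequence of Step 3, define
\begin{equation*}
W(x,t)=3\sum_j2^{-j}R_j(x)^2\min\{1,(2-2^{-j}t)^+\}.
\end{equation*}
This function is Lipschitz, has compact support, and satisfies $W(\cdot,0)\ge1$ on $E$. For $t\in I_i$ we have $|\partial_tW|\le3\cdot4^{-i}R_i^2$ and $|\nabla W|\le6\sum_{j\ge i}2^{-j}R_j$. Hence
\begin{equation*}
\int_{I_i}|\HH W|^2\dd t\le C\Big(\sum_{j\ge i}2^{(i-j)/4}b_j\Big)^4.
\end{equation*}
We sum over $i$ with the Young inequality for convolutions and integrate in $x$. This gives $\CC(E)\le C\mathcal E(R)\le C[F]^3$.
\end{proof}

\begin{cor}\label{cor:cap}
There are absolute constants such that $c|E|^{1/3}\le\CC(E)\le C\operatorname{diam}E$ for every bounded measurable set $E$. If $\overline E$ contains a sphere or a flat disc of radius $\delta$, then $\CC(E)\ge c\,\delta$.
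\end{cor}

\begin{proof}
The upper bound follows from monotonicity and scaling. Let $d\in\{2,3\}$, and let $\omega$ be a measure on $\overline E$, with total mass $|\omega|$, such that $\omega(P)\le s_P^d$ for all dyadic cubes. Summing scale by scale,
\begin{equation*}
\sum_P\omega(P)^{3/2}s_P^{-1/2}\le|\omega|\sum_{s\in2^{\mathbb Z}}\min\{s^d,|\omega|\}^{1/2}s^{-1/2}\le C|\omega|^{\frac32-\frac1{2d}}.
\end{equation*}
We integrate \eqref{eq:cover} against $\omega$ and use the H\"older inequality and \eqref{eq:dyadic}. This gives $|\omega|^3\le C[F]^3|\omega|^{3-1/d}$, so $\Bcap(E)\ge c|\omega|^{1/d}$. It remains to take for $\omega$ the Lebesgue measure on $E$, or a fixed multiple of the area measure on the sphere or disc.
\end{proof}

\section{The optimal therapy for small tumors}\label{sec:small}

Fix $x_0\in\Omega$ and put $r=r[\chi_2^\circ]$. We define
\begin{equation}\label{eq:L}
L\coloneqq\sup\Big\{\int_0^s\Big(r(\xi(t),t)-\frac14|\xi'(t)|^2\Big)\dd t+\ell\,\mathbf 1_{\{s=T\}}\Big\},
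\end{equation}
where the supremum runs over $s\in[0,T]$ and over $H^1$ paths $\xi:[0,s]\to\overline\Omega$ with $\xi(0)=x_0$. We call the expression in braces the \emph{gain} of $(\xi,s)$, and we use the same word for paths starting at a later time. Clearly $0\le L\le\ell+p^*T$. If $r$ is a nonnegative constant, then $L=\ell+rT$.

Consider initial tumors $\varphi_{0,k}$ satisfying \ref{H:phi0}, with regions $D_k\subset B_{\delta_k}(x_0)$ and $\delta_k\to0$. No uniformity in $k$ is assumed for their shapes, regularity, or densities. All other data are independent of $k$. We write $m_{\kappa,k}$ for the optimal cost, $\cchi^{\kappa,k}$ for any optimal control, and $\CC_k=\CC(D_k)$. By Corollary~\ref{cor:cap}, $0<\CC_k\to0$.

\begin{thm}[Capacity law]\label{thm:main}
Let $n=3$ and $\alpha_4=\dots=\alpha_8=0$. Then
\begin{equation}\label{eq:value}
\lim_{k\to\infty}\liminf_{\kappa\to0}\frac{m_{\kappa,k}}{\CC(D_k)}=\lim_{k\to\infty}\limsup_{\kappa\to0}\frac{m_{\kappa,k}}{\CC(D_k)}=\frac{L^3}{2}.
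\end{equation}
Moreover, with $\chi_{D_k}^L(x,t)=L^2\chi_{D_k}(x,Lt)$, understood as zero if $L=0$,
\begin{equation}\label{eq:profile}
\lim_{k\to\infty}\limsup_{\kappa\to0}\frac{\norm{\chi_1^{\kappa,k}-\chi_{D_k}^L}^2+\norm{\chi_2^{\kappa,k}-\chi_2^\circ}^2}{\CC(D_k)}=0.
\end{equation}
\end{thm}

The proof rests on two lemmas. In both, we pass between the problem in $Q$ and the problem in the whole space with an error that is bounded and supported on a set of measure $o(\CC_k)$. In this section, $C$ may depend on the auxiliary parameters $\lambda$ and $a$, but not on $k$.

\begin{lemma}\label{lem:up}
There are $\chi_k\ge0$ with $\chi_k-r\in\F_{D_k}$ and $\norm{\chi_k}^2\le(L^3+o(1))\CC_k$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$. We first construct a Lipschitz function $\bar w\le0$ on $\overline Q$ with
\begin{equation}\label{eq:wbar}
\HH\bar w+r\le0\ \text{ a.e.},\qquad\bar w(\cdot,T)=-\ell,\qquad\bar w(x_0,0)>-L-\lambda.
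\end{equation}
This is a standard dynamic programming argument. For $X\in\RR^3\times[0,T]$, let
\begin{equation*}
r^{(i)}(X)=\max\Big\{-i,\ \max_{Y\in\overline Q}\big(r(Y)-i|X-Y|\big)\Big\}.
\end{equation*}
These bounded Lipschitz functions decrease to $r$ on $\overline Q$ and to $-\infty$ elsewhere. Let $L_i(x,t)\ge0$ be the supremum of the gains, computed with $r^{(i)}$, of paths in $\RR^3$ starting from $x$ at time $t$. Translating paths shows that $L_i$ is Lipschitz in $x$. For $t'=t+\tau>t$ we have
\begin{equation*}
L_i(x,t')-C_i\tau\le L_i(x,t)\le\sup_y\Big[L_i(y,t')-\frac{|y-x|^2}{4\tau}\Big]+C_i\tau,
\end{equation*}
so $L_i$ is also Lipschitz in $t$. Following a constant velocity $v$ for a short time gives $\partial_tL_i+v\cdot\nabla L_i+r^{(i)}-|v|^2/4\le0$ at points of differentiability. With $v=2\nabla L_i$, this reads $\HH(-L_i)+r^{(i)}\le0$.

Almost optimal paths for $L_i(x_0,0)$, continued as constants after their final times, are bounded in $H^1$. A subsequence converges weakly and uniformly to a path $\xi$, and the final times converge to some $s$. For each $j$, the nonnegative number $\lim_iL_i(x_0,0)$ is at most the gain of $(\xi,s)$ computed with $r^{(j)}$. Letting $j\to\infty$, we see that $\xi$ stays in $\overline\Omega$ on $[0,s]$ and that $\lim_iL_i(x_0,0)\le L$. Thus $\bar w=-L_i$ satisfies \eqref{eq:wbar} for large $i$.

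Next, choose $W_k$ in the definition of $\CC_k$ with $\norm{(\HH W_k)^+}^2\le(1+\lambda)\CC_k$. After truncation, $0\le W_k\le1$. For each $t_0\ge0$, the function $W_k(\cdot,t_0+\cdot)$ is admissible, with $a=\lambda$, for the set $E=\{W_k(\cdot,t_0)>\lambda\}$. By \eqref{eq:scaling}, $\lambda^3\CC(E)\le2\CC_k$. Corollary~\ref{cor:cap} then gives
\begin{equation}\label{eq:levelW}
|\{W_k(\cdot,t_0)>\lambda\}|\le C\CC_k^3\qquad\text{for all }t_0\ge0.
\end{equation}
Put $a=(L+\lambda)/(1-\lambda)$ and define on $\overline Q$
\begin{equation*}
Z_k(x,t)=a\Big(1-\frac tT\Big)\big(W_k(x,(1+\lambda)at)-\lambda\big)^+,\qquad w_k=\min\{\bar w+Z_k,0\}.
\end{equation*}
On $D_k$ we have $Z_k(\cdot,0)=L+\lambda$. Hence, by \eqref{eq:wbar}, $w_k$ is a barrier for $D_k$ when $k$ is large. So $\chi_k=(\HH w_k+r)^+$ satisfies $\chi_k-r\in\F_{D_k}$.

On $\{Z_k=0\}$ we have $w_k=\bar w$, and therefore $\chi_k=0$ a.e. The set $\{Z_k>0\}$ has measure at most $C\CC_k^3$ by \eqref{eq:levelW}. On this set, the Young inequality gives
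\begin{equation*}
\chi_k\le\big((1+\lambda)|\nabla Z_k|^2-\partial_tZ_k\big)^++C\le(1+\lambda)a^2(\HH W_k)^+(x,(1+\lambda)at)+C.
\end{equation*}
It follows that $\norm{\chi_k}\le(1+\lambda)a^{3/2}\CC_k^{1/2}+C\CC_k^{3/2}$. We conclude by letting $\lambda$ tend to zero sufficiently slowly as $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:down}
Let $r_k$ be bounded in $L^\infty(Q)$, with $r_k\to r$ in $L^2(Q)$. Let $\chi_k\ge0$ satisfy $\chi_k-r_k\in\F_{D_k}$ and $\norm{\chi_k}^2\le C\CC_k$. Then, for every $a\in(0,L)$ and large $k$, there is $\hat\chi_k\in\X_a(D_k)$ with $\norm{\hat\chi_k-\chi_k}^2\le C\CC_k^{3/2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:approx} provides $C^2$ barriers $w_k$ for $D_k$ and functions $\tilde\chi_k\ge\chi_k$ such that
\begin{equation*}
\HH w_k\le\tilde\chi_k-r_k,\qquad\norm{\tilde\chi_k-\chi_k}\le\CC_k.
\end{equation*}
Put $\lambda=(L-a)/3$, and take $(\xi,s)$ in \eqref{eq:L} with gain larger than $L-\lambda$. Then $s>0$. We replace $\xi(t)$ by $\Theta_{\delta t}(\xi(t))$, where $\Theta$ is an inward flow for $\Omega$ as in \eqref{eq:flow} and $\delta$ is small. We may thus assume that $\xi$ takes values in $\Omega$. By continuity of $r$, there is $\tau\in(0,s)$ with the following property: for all $t_0\in[0,\tau]$, $x\in B_\tau(x_0)$, and $y\in B_\tau(0)$, the path
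\begin{equation*}
\xi_{x,y}(t)=x+\xi(t)-\xi(t_0)+(t-t_0)y,\qquad t\in[t_0,s],
\end{equation*}
stays in $\Omega$ and has gain larger than $L-\lambda$.

Fix $t_0\in[0,\tau]$, and let $E=\{x\in B_\tau(x_0):w_k(x,t_0)>-a\}$. Suppose that $|E|>0$. Let $\rho(\cdot,t)$ be the probability density of $\xi_{x,y}(t)$ when $(x,y)$ is uniformly distributed on $E\times B_\tau(0)$, and let $\rho=0$ for $t\notin(t_0,s)$. Then $\rho\le\min\{|E|^{-1},C(t-t_0)^{-3}\}$, so
\begin{equation*}
\norm{\rho}^2\le\int_0^\infty\min\{|E|^{-1},Ct^{-3}\}\dd t\le C|E|^{-2/3}.
\end{equation*}
We apply \eqref{eq:path} to $w_k$ along $\xi_{x,y}$, use $w_k(\cdot,s)\le-\ell\,\mathbf 1_{\{s=T\}}$, and average over $(x,y)$. The result is
\begin{equation*}
-a\le-L+\lambda+\int_Q\rho\,\big(\tilde\chi_k+|r_k-r|\big).
\end{equation*}
For every $\delta>0$, splitting at time $t_0+\delta$ gives $\int_Q\rho|r_k-r|\le C\delta+C\delta^{-3}\norm{r_k-r}_{L^1(Q)}$. Hence this integral is at most $\lambda$ for large $k$, uniformly in $t_0$. We obtain $\lambda\le\norm{\tilde\chi_k}\norm{\rho}\le C\CC_k^{1/2}|E|^{-1/3}$, that is, $|E|\le C\CC_k^{3/2}$. Integrating in $t_0$,
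\begin{equation}\label{eq:levelw}
|E_k|\le C\CC_k^{3/2},\qquad E_k\coloneqq\{(x,t)\in B_\tau(x_0)\times[0,\tau]:w_k(x,t)>-a\}.
\end{equation}

Now take $\zeta\in C_c^\infty(B_\tau(x_0)\times[0,\tau))$ with $0\le\zeta\le1$ and $\zeta=1$ near $(x_0,0)$. Since $1-\zeta$ is nonnegative with bounded second derivatives, $|\nabla\zeta|^2\le C(1-\zeta)$. Put $Y_k=(w_k+a)^+\le a$. Where $\zeta<1$, convexity of the square gives
\begin{equation*}
|\nabla(\zeta Y_k)|^2\le\zeta|\nabla Y_k|^2+\frac{|\nabla\zeta|^2}{1-\zeta}Y_k^2\le\zeta|\nabla Y_k|^2+C\mathbf 1_{E_k}.
\end{equation*}
Where $\zeta=1$, we have $\nabla\zeta=0$ and the same bound holds. Therefore
\begin{equation*}
\HH(\zeta Y_k)\le\zeta\mathbf 1_{E_k}\HH w_k+C\mathbf 1_{E_k}\le\tilde\chi_k+C\mathbf 1_{E_k}\eqqcolon\hat\chi_k.
\end{equation*}
For large $k$, the function $\zeta Y_k$ equals $a$ on $D_k\times\{0\}$. Thus $\hat\chi_k\in\X_a(D_k)$, and \eqref{eq:levelw} gives the estimate.
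\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:up} and Proposition~\ref{prop:upper}, applied with $\chi_2=\chi_2^\circ$, give
\begin{equation}\label{eq:up}
\limsup_{\kappa\to0}m_{\kappa,k}\le\big(\tfrac12L^3+o(1)\big)\CC_k\qquad\text{as }k\to\infty.
\end{equation}
If $L=0$, this proves both assertions. Let $L>0$.

For each $k$, fix an arbitrary sequence $\kappa\to0$. We pass to a subsequence along which $\chi_1^{\kappa,k}$ and the rates \eqref{eq:rkappa} converge weakly, and we call the limits $\chi_k$ and $r_k$. Limits in $\kappa$ are now taken along this subsequence. By Proposition~\ref{prop:lower}, $\chi_k-r_k\in\F_{D_k}$. By \eqref{eq:up} and $\inf_\kappa\alpha_1^\kappa>0$,
\begin{equation*}
\norm{\chi_k}^2\le(L^3+o(1))\CC_k,\qquad\limsup_\kappa\big(\norm{\varphi}^2+\norm{\chi_2^{\kappa,k}-\chi_2^\circ}^2\big)\le C\CC_k.
\end{equation*}
The constants in Lemma~\ref{lem:stab} do not depend on the initial tumor, so $r_k\to r$ in $L^2(Q)$. We may therefore apply Lemma~\ref{lem:down} with any $a\in(0,L)$. Together with \eqref{eq:proj}, it gives
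\begin{equation}\label{eq:twobounds}
\norm{\chi_k}^2\ge(a^3-o(1))\CC_k,\qquad\norm{\chi_k-\chi_{D_k}^a}^2\le(L^3-a^3+o(1))\CC_k.
\end{equation}
Since $\HH(\theta W)\le\theta\HH W$ for $\theta=a/L$, the function $\frac aL\chi_{D_k}^L$ belongs to $\X_a(D_k)$. Using \eqref{eq:proj} again,
\begin{equation*}
\norm{\tfrac aL\chi_{D_k}^L-\chi_{D_k}^a}^2\le a^2(L-a)\CC_k.
\end{equation*}
We combine this with \eqref{eq:twobounds} and let $a\to L$, obtaining
\begin{equation}\label{eq:weaklimit}
\norm{\chi_k}^2=(L^3+o(1))\CC_k,\qquad\norm{\chi_k-\chi_{D_k}^L}^2=o(\CC_k).
\end{equation}
In particular, $\liminf_\kappa m_{\kappa,k}\ge\frac12\norm{\chi_k}^2=(\frac12L^3+o(1))\CC_k$. Finally, weak convergence, \eqref{eq:up}, and \eqref{eq:weaklimit} give
\begin{equation*}
\limsup_\kappa\big(\norm{\chi_1^{\kappa,k}-\chi_k}^2+\mu\norm{\chi_2^{\kappa,k}-\chi_2^\circ}^2\big)\le2\limsup_\kappa m_{\kappa,k}-\norm{\chi_k}^2\le o(\CC_k).
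\end{equation*}
The sequences $\kappa\to0$ were arbitrary. Choosing them to realize the lower limit in \eqref{eq:value}, and then the upper limit in \eqref{eq:profile}, completes the proof.
\end{proof}

\begin{remark}
For a ball of radius $\delta$, the leading term of the cost is $\frac12\CC(B_1)L^3\delta$. For a shell $\{\delta'<|x-x_0|<\delta\}$, Corollary~\ref{cor:cap} shows that it is at least $cL^3\delta$, however close $\delta'$ is to $\delta$. The dependence on the environment is much stronger. A background therapy $\chi_2^\circ$ that lowers $L$ by one fifth multiplies the leading term by $(4/5)^3$, which is about one half.
\end{remark}

\begin{remark}
The limits in Theorem~\ref{thm:main} are taken in the stated order, so the tumor is small compared with the brain but large compared with the front width. We have not treated a dose bound that stays fixed as $\kappa\to0$, the limit for tumors of fixed size with bounded $\alpha_1^\kappa$, or small tumors in two dimensions. We do not know the value of $\CC(B_1)$.
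\end{remark}

\begin{thebibliography}{CGMRG24}\small

\bibitem[AH96]{AH96} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem[BCS22]{BCS22} A.~Bressan, M.~T. Chiri, and N.~Salehi. On the optimal control of propagation fronts. \emph{Math. Models Methods Appl. Sci.} 32 (2022).

\bibitem[Car15]{Car15} P.~Cardaliaguet. Weak solutions for first order mean field games with local coupling. In \emph{Analysis and Geometry in Control Theory and its Applications}. Springer, 2015.

\bibitem[CCMR25]{CCMR25} G.~Cavalleri, P.~Colli, A.~Miranville, and E.~Rocca. On a brain tumor growth model with lactate metabolism, viscoelastic effects, and tissue damage. arXiv:2502.02126 (2025).

\bibitem[CM25]{CM25} G.~Cavalleri and A.~Miranville. Optimal control on a brain tumor growth model with lactate metabolism, viscoelastic effects, and tissue damage. arXiv preprint (March 2025).

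\bibitem[CGMRG24]{CGMRG24} L.~Cherfils, S.~Gatti, A.~Miranville, H.~Raad, and R.~Guillevin. Optimal control of therapies on a tumor growth model with brain lactate kinetics. \emph{Discrete Contin. Dyn. Syst. Ser. S} 17 (2024).

\bibitem[CGM10]{CGM10} M.~Cranston, D.~Gauthier, and T.~S. Mountford. On large deviations for the parabolic Anderson model. \emph{Probab. Theory Related Fields} 147 (2010).

\bibitem[ES89]{ES89} L.~C. Evans and P.~E. Souganidis. A PDE approach to geometric optics for certain semilinear parabolic equations. \emph{Indiana Univ. Math. J.} 38 (1989).

\bibitem[Fan53]{Fan53} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953).

\bibitem[FMP26]{FMP26} L.~Ferreri, I.~Mazari-Fouquer, and R.~Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694 (2026).

\bibitem[Fre85]{Fre85} M.~Freidlin. Limit theorems for large deviations and reaction-diffusion equations. \emph{Ann. Probab.} 13 (1985).

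\bibitem[GLS21]{GLS21} H.~Garcke, K.~F. Lam, and A.~Signori. Sparse optimal control of a phase field tumor model with mechanical effects. \emph{SIAM J. Control Optim.} 59 (2021).

\bibitem[Gra14]{Gra14} P.~J. Graber. Optimal control of first-order Hamilton--Jacobi equations with linearly bounded Hamiltonian. \emph{Appl. Math. Optim.} 70 (2014).

\bibitem[Kon+10]{Kon10} E.~Konukoglu et al. Image guided personalization of reaction-diffusion type tumor growth models using modified anisotropic eikonal equations. \emph{IEEE Trans. Med. Imaging} 29 (2010).

\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).

\bibitem[LT21]{LT21} Y.~Lin and L.-C. Tsai. Short time large deviations of the KPZ equation. \emph{Comm. Math. Phys.} 386 (2021).

\bibitem[LT22]{LT22} Y.~Lin and L.-C. Tsai. A lower-tail limit in the weak noise theory. arXiv:2210.05629 (2022).

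\bibitem[Maz21]{Maz21} I.~Mazari. The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions. arXiv:2111.04796 (2021).

\bibitem[MN22]{MN22} I.~Mazari-Fouquer and G.~Nadin. Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations. arXiv:2205.11847 (2022).

\bibitem[OPS19]{OPS19} C.~Orrieri, A.~Porretta, and G.~Savar\'e. A variational approach to the mean field planning problem. \emph{J. Funct. Anal.} 277 (2019).

\bibitem[PCLT18]{PCLT18} C.~Pouchol, J.~Clairambault, A.~Lorz, and E.~Tr\'elat. Asymptotic analysis and optimal control of an integro-differential system modelling healthy and cancer cells exposed to chemotherapy. \emph{J. Math. Pures Appl.} 116 (2018).

\bibitem[Tr\"o10]{Tro10} F.~Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations}. American Mathematical Society, 2010.

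\end{thebibliography}

\end{document}
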